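# The Price of a Random Bias: Minimax Regret of Semi-Parametric Bandits with Arbitrarily Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semi-parametric bandit of Ou et al. (2019), in which the expected reward of an arm is a linear function of $d$ features plus a bias of its own. Existing regret bounds either grow with the number of arms $N$ or are linear in the horizon $T$, and for worst-case biases this is unavoidable. We ask what happens when the biases are random. Suppose their unknown law has unknown width $\epsilon$ and puts mass of order $(s/\epsilon)^\beta$ within $s$ of its upper end. We determine the minimax regret against the true best arm, uniformly over $N$ and the features, up to logarithmic factors in $T$. For $\beta\le1$, which includes uniform biases, it is $\tilde\Theta(d\sqrt T)$, as if the linear model were exact. For $1<\beta\le2$ there is an additional term $(d^{1+\beta/2}\epsilon^{\beta-1}T^\beta)^{1/(\beta+1)}$. For $\beta>2$ the additional term is $(d^2\epsilon T^2)^{1/3}+(\epsilon^{\beta-1}T^\beta)^{1/(\beta+1)}$. A new algorithm, *Semi-Parametric Elimination* (SPE), attains these rates without knowing $\epsilon$.

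## 1 Introduction

A bandit agent with more arms than time steps cannot try them all, and must use features to generalize between them. Features rarely explain everything. Ou et al. (2019) therefore write the expected reward of arm $i$ as $r_i={\theta^*}^\top\mathbf x_i+\epsilon_i$. They propose that the parametric part should shrink the candidate set, while individual estimates choose among the remaining arms.

The known guarantees do not show that this plan succeeds when $N$ is very large. Ignoring the features gives regret $\tilde O(\sqrt{NT})$. Treating the bias as misspecification gives $\tilde O(d\sqrt T+\epsilon_{max}\sqrt d\,T)$, where $\epsilon_{max}=\max_i|\epsilon_i|$. The bound of Ou et al. is likewise never below $\epsilon_{max}\sqrt d\,T$. Some linear term is necessary for worst-case biases: if all arms have the same features and one has a higher reward, no policy can find it when $N\gg T$.

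However, the generative model of Ou et al. draws the biases independently, and their synthetic experiment draws them uniformly from an interval. Such biases seldom hide a single good arm. This suggests our question. *With random biases, how small can the regret against the true best arm be, for every number of arms and every feature set?*

We answer it for bounded biases with upper-tail exponent $\beta$. For $T\ge d^2$, the minimax regret is, up to logarithmic factors,

$$
\begin{cases}
d\sqrt T, & 0<\beta\le1,\\[2pt]
d\sqrt T+\big(d^{1+\beta/2}\epsilon^{\beta-1}T^{\beta}\big)^{1/(\beta+1)}, & 1<\beta\le2,\\[2pt]
d\sqrt T+\big(d^2\epsilon T^2\big)^{1/3}+\big(\epsilon^{\beta-1}T^{\beta}\big)^{1/(\beta+1)}, & \beta>2.
\end{cases}
$$

The logarithms do not involve $N$. In particular, uniform biases of constant size do not increase the minimax rate of the linear bandit.

The main difficulty is that a bias does not average out when its arm is pulled again. Learning $\theta^*$ requires new arms, and a new arm is typically worse than the best one by order $\epsilon$. Least squares uses about $d^2\epsilon^2/\delta^2$ new arms to reach accuracy $\delta$, which leads to regret of order $T^{2/3}$. For $\beta<2$ we instead fit the upper edge of the rewards, using about $d^{1+\beta/2}(\epsilon/\delta)^\beta$ arms. This has to be done without repeated feature vectors, without knowing which arms lie near the edge, and without measuring every arm precisely.

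Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithm. Section 5 states both main theorems and proves the upper bound, Section 6 proves the lower bound, and Section 7 concludes.

## 2 Related Work

Earlier work on biased linear rewards falls into two groups. The first allows arbitrary biases. Ghosh, Chowdhury, and Gopalan (2017) test for linearity and fall back on a multi-armed algorithm. The bound $\tilde O(d\sqrt T+\epsilon_{max}\sqrt d\,T)$ is due to Lattimore, Szepesvári, and Weisz (2020); see also Foster et al. (2020). Liu, Yin, and Wang (2023) remove the linear term when the bias of each arm is a small multiple of its gap, which independent biases do not satisfy. The second group treats the bias as a random effect (Ou et al. 2019; Zhu and Kveton 2022; Aouali, Kveton, and Katariya 2023). These bounds grow polynomially with $N$ when the bias level is fixed. For example, Zhu and Kveton prove Bayesian regret $\tilde O(\sqrt{(d+N)T})$.

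Our tail condition comes from infinitely many-armed bandits without features (Berry et al. 1997; Wang, Audibert, and Munos 2008; Carpentier and Valko 2015; Bayati et al. 2020; Pilliat 2025). The rate $T^{\beta/(\beta+1)}$ and the device of restricting play to a subsample are known there. That edges are more informative than means for $\beta<2$ is classical in non-regular estimation (Ibragimov and Has'minskii 1981; Smith 1994). Yi and Neykov (2021) give finite-sample bounds for regression with uniform errors, under conditions on a random design and with exactly observed responses.

We borrow several tools. The phases follow elimination algorithms (Even-Dar, Mannor, and Mansour 2006; Lattimore, Szepesvári, and Weisz 2020). Our design weights resemble those of He et al. (2022), and our min-max fit is in the spirit of Audibert and Catoni (2011). Lemma 3 is a one-sided variant of the nonlinear subspace embedding of Gajjar et al. (2024). We prove it with the covering argument of Zhang (2002).

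## 3 Problem Formulation

There are $N$ arms with known features $\mathbf x_i\in\mathbb R^d$, $\|\mathbf x_i\|\le1$. Their expected rewards are

$$r_i={\theta^*}^\top\mathbf x_i+\epsilon_i,\qquad \epsilon_i=b-\xi_i, \tag{1}$$

where $\|\theta^*\|\le1$ and $|b|\le1$. The features, $\theta^*$ and $b$ are arbitrary but fixed. The variables $\xi_i\in[0,\epsilon]$, with $0<\epsilon\le1$, are then drawn i.i.d. from a law satisfying

$$\kappa^{-1}(s/\epsilon)^\beta\le\mathbb P(\xi_i\le s)\le\kappa(s/\epsilon)^\beta,\qquad 0\le s\le\epsilon. \tag{2}$$

Here $\beta>0$ and $\kappa\ge1$. Uniform biases have $\beta=\kappa=1$.

Pulling arm $i$ returns $r_i$ plus zero-mean $1$-sub-Gaussian noise, whose law may depend on $i$ and $r_i$. Given the biases, all pulls are independent. Write $r^*=\max_i r_i$ and $\Delta_i=r^*-r_i\le3$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{i_t}, \tag{3}$$

where the expectation covers the biases, the noise and the policy. A bound that holds for every $\theta^*$ also bounds the Bayesian regret under any prior on the unit ball.

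Put $\gamma=\min\{\beta,2\}$ and $\beta'=\min\{\beta,1\}$. The rate in the introduction is equivalent to

$$\mathcal R(T)=d\sqrt T+\mathbf 1\{\beta>1\}\Big[\big(d^{1+\gamma/2}\epsilon^{\gamma-1}T^\gamma\big)^{\frac1{\gamma+1}}+\big(\epsilon^{\beta-1}T^\beta\big)^{\frac1{\beta+1}}\Big]. \tag{4}$$

We call $m_i={\theta^*}^\top\mathbf x_i+b$ the *ceiling* of arm $i$, so that $r_i=m_i-\xi_i$. We write $y_+=\max\{y,0\}$ and $\|v\|_V^2=v^\top Vv$. Positive constants $c,C$ depend only on $\beta,\kappa$ and may change between occurrences.

## 4 Semi-Parametric Elimination

SPE is given $T$, $\beta$ and $\kappa$. It does not know $\epsilon$, $b$ or the law of the biases. In its description and analysis we absorb the intercept: replace $\mathbf x_i$ by $(\mathbf x_i,1)/\sqrt2$, $\theta^*$ by $\sqrt2(\theta^*,b)$, and $d$ by $d+1$. Then $m_i={\theta^*}^\top\mathbf x_i$ with $\theta^*\in B=\{\theta:\|\theta\|\le2\}$, and the assumption $T\ge d^2$ gives $d\le2\sqrt T$.

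SPE maintains a set $A$ of candidate arms that have never been pulled, and a *pool* $P$ of arms that are estimated individually. To *take* an arm means to move it from $A$ to $P$. Only pool arms are pulled. Each measurement uses new pulls, and $\bar r_i$ denotes their empirical mean. All choices follow a fixed deterministic rule.

Let $L=C_0\ln(eT)$, where $C_0=C_0(\beta,\kappa)$ is sufficiently large. Set $a=(2\kappa)^{-1/\beta}$ and $c_1=\min\{a/2,\ \kappa^{-1}(a/2)^\beta\}$. The cost of a phase with accuracy $\delta$ will be governed by

$$\Psi(\delta,\epsilon)=\frac{d^2}{\delta}+\mathbf 1\{\beta>1\}\Big[\frac{d^{1+\gamma/2}\epsilon^{\gamma-1}}{\delta^\gamma}+\frac{\epsilon^{\beta-1}}{\delta^\beta}\Big]. \tag{5}$$

The non-parametric subroutine $\mathrm{Race}(\eta)$ is successive elimination, started from the whole pool. In rounds $k=1,\dots,\lceil L/\eta^2\rceil$, it pulls each surviving arm once and drops those whose empirical mean is more than $2\sqrt{L/k}$ below the largest. It returns the final leader $\hat\imath$ and its empirical mean $\hat r$.

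**Algorithm 1: Semi-Parametric Elimination**

Start with all arms in $A$. For $\delta=1,\frac12,\frac14,\dots$, put $u=\delta/(L\sqrt d)$ and perform these steps.

- **Step 1 (scale).** Take $\lceil dL^2\rceil$ arms. For $s=1,\frac12,\dots$, pull each of them $\lceil L/s^2\rceil$ times, and test whether some $\theta\in B$ has $|\bar r_i-\theta^\top\mathbf x_i|\le2s$ on all of them. Stop when the test fails or $s\le u$. Set
$$\bar\epsilon=16s/c_1,\qquad p=\kappa^{-1}(u/\bar\epsilon)^\gamma,\qquad \alpha=p/L^3,\qquad n=dL/\alpha .$$
- **Step 2 (design).** Set $V=u^2I$ and $S=\emptyset$. While some $i\in A$ has $\|\mathbf x_i\|^2_{V^{-1}}>\alpha$, take it and add it to $S$. Set $w_i=\sqrt\alpha/\|\mathbf x_i\|_{V^{-1}}<1$ and $\mathbf a_i=w_i\mathbf x_i$, then add $\mathbf a_i\mathbf a_i^\top$ to $V$.
- **Step 3 (fit).** Compute $\hat\theta$ from the arms in $S$, as in Section 4.1.
- **Step 4 (shortlist).** Take the $\lceil\kappa L(1+\bar\epsilon/\delta)^\beta\rceil$ arms of $A$ with largest $\hat\theta^\top\mathbf x_i$.
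- **Step 5 (race).** Obtain $(\hat\imath,\hat r)$ from $\mathrm{Race}(\delta)$. If $\Psi(\delta,\bar\epsilon)\ge\delta T$, commit to $\hat\imath$ for all remaining time steps.
- **Step 6 (delete).** Delete every $j\in A$ with $\hat\theta^\top\mathbf x_j+\omega+2\delta<\hat r$, where $\omega=\bar\epsilon\,\mathbf 1\{\beta>2\}$.

If Step 1 or Step 4 requests more arms than $A$ contains, take all of $A$, run $\mathrm{Race}(d/(2\sqrt T))$, and commit to its winner.

### 4.1 Fitting the Parametric Part

If $\beta>2$, we use weighted least squares. Pull each $i\in S$ exactly $\lceil\bar\epsilon^{-2}\rceil$ times and set

$$\hat\theta=V^{-1}\sum_{i\in S}w_i\bar r_i\,\mathbf a_i. \tag{6}$$

If $\beta\le2$, we fit the edge. The true parameter lies above all lower confidence bounds. Among such parameters, we choose one that no other can undercut by much. Undercutting is measured by

$$\Phi(v)=\sum_{i\in S}(\mathbf a_i^\top v)_+^2 .$$

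Let $K=500$, and let $\Theta\subset B$ be a $u$-net of $B$ that contains $0$ and has at most $1+(1+4/u)^d$ points.

**Algorithm 2: Edge Fit**

Set $\tilde\theta=0$. For $s=1,\frac12,\dots$, as long as $s\ge u$, run the following stage.

1. For each $i\in S$, pull $i$ repeatedly. After $k$ pulls put $\rho_i=w_i\sqrt{L/k}$ and $\ell_i=w_i\bar r_i-\rho_i$. Stop as soon as
$$\rho_i\le\max\{s,\ (\mathbf a_i^\top\tilde\theta-\ell_i)/K\}. \tag{7}$$
2. Let $F=\{\theta\in B:\mathbf a_i^\top\theta\ge\ell_i\text{ for all }i\in S\}$. If $F\ne\emptyset$, choose $\theta'\in F$ minimizing
$$D(\theta)=\max_{\vartheta\in F}\Big[\Phi(\theta-\vartheta)-\tfrac14\|\theta-\vartheta\|_V^2\Big], \tag{8}$$
and replace $\tilde\theta$ by a point of $\Theta$ nearest to $\theta'$.

Return $\hat\theta=\tilde\theta$.

Rule (7) abandons an arm once it appears to lie well below the current edge. Thus only a small fraction of the arms are measured to full precision.

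## 5 Regret Analysis

We first state the results.

**Theorem 1.** *Suppose (1) and (2) hold and $T\ge d^2$. For every $N$ and every feature set, SPE satisfies*

$$R(T)\le C\ln^{C}(eT)\,\mathcal R(T).$$

*If $\beta\le2$, the biases need not be identically distributed. It suffices that they are independent and each satisfies (2).*

**Theorem 2.** *For each $\beta>0$ there is $\kappa_0(\beta)$, with $\kappa_0(1)=1$, such that the following holds for $\kappa\ge\kappa_0(\beta)$. For all $d\ge1$, $\epsilon\in(0,1]$ and $T\ge d^2$, there is a finite feature set on which every policy has an instance of (1) and (2) with*

$$R(T)\ge c\,\mathcal R(T)/\ln^2(eT).$$

*This holds even if the policy knows the law of the biases.*

The theorems show two transitions. At $\beta=1$ the bias begins to cost more than the linear model. For $1<\beta\le2$, the dimension multiplies the featureless rate $T^{\beta/(\beta+1)}$ by $d^{(\beta+2)/(2\beta+2)}$. Beyond $\beta=2$, the leading term in $T$ no longer depends on $d$. In all regimes, not knowing the bias level costs at most logarithmic factors. Ou et al. name the identification of this level as future work.

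The proof of Theorem 1 has two steps. Section 5.1 shows that each phase estimates the parametric part to accuracy $\delta$ on all untouched candidates. Section 5.2 shows that the phase costs about $\Psi(\delta,\epsilon)$. We use the following Chernoff bounds.

**Proposition 1.** *Let $h>0$.*

*(a) If $X_1,\dots,X_k\in[0,M]$ are adapted and their conditional means sum to at most $\mu$, then $\mathbb P(\sum_jX_j>2\mu+Mh)\le e^{-h}$.*

*(b) If $Z$ is binomial with parameters $k,p$, then $\mathbb P(Z<pk/2-h)\le e^{-h}$.*

*(c) (Tropp 2012) If $M_j$ are independent $d\times d$ matrices with $0\preceq M_j\preceq\alpha I$ and $\sum_j\mathbb EM_j\preceq pI$, then $\mathbb P(\lambda_{\max}(\sum_jM_j)>2p)\le d(e/4)^{p/\alpha}$.*

**Conventions.** In the proof, $c$ and $C$ do not depend on $C_0$, and $x\lesssim y$ means $x\le CL^Cy$. We let the algorithm run until it commits, ignoring the horizon. Since gaps are nonnegative, its actual regret is at most the regret of this run plus $T\Delta_{\hat\imath}$.

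By Step 5, every phase has $\delta\ge d/(2\sqrt T)$. Also $u\le\bar\epsilon\le C$ always holds. Hence $1/u$, $n$, the pool size and the number of pulls are all at most $(TL)^C$; for the pool size, use Lemma 2 below. For large $C_0$, the logarithms of such quantities are below $L/2$. In particular $|\Theta|\le e^{dL}$, and there are at most $L$ phases and $L$ stages per phase.

"With high probability" means outside an event of probability at most $(TL)^Ce^{-cL}$. For large $C_0$, all these events together have probability at most $1/T$, and they contribute at most $3$ to the regret. We work outside them. In particular, every empirical mean of $k$ pulls is within $\sqrt{L/k}$ of $r_i$.

Finally, arms in $A$ have never been pulled. Conditionally on the history, their biases are therefore independent with their original laws.

### 5.1 High Probability Bound of the Parametric Estimate

Lemma 1 shows that Step 1 finds the bias level whenever it matters.

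**Lemma 1.** *With high probability, $\max\{\epsilon,u\}\le\bar\epsilon\le C\max\{\epsilon,u\}$. Consequently,*

$$\Psi(\delta,\epsilon)\le\Psi(\delta,\bar\epsilon)\le C\,\Psi(\delta,\epsilon). \tag{9}$$

*Proof.* Whenever $s\ge\epsilon$, the test passes with $\theta=\theta^*$. The final value of $s$ thus satisfies $s<1$ and $u/2<s\le\max\{\epsilon,u\}$. It remains to show $\bar\epsilon\ge\epsilon$.

By (2), both $[0,a\epsilon/2]$ and $(a\epsilon,\infty)$ contain $\xi_i$ with probability at least $c_1$. An interval of length $c_1\epsilon$ misses one of them. So, except with probability $e^{dL}e^{-c_1dL^2}$, no $\theta\in\Theta$ has $|r_i-\theta^\top\mathbf x_i|\le c_1\epsilon/2$ on all test arms. But the test passed at $2s$, so some $\theta\in\Theta$ fits them within $4s+2s+u\le8s$. Hence $16s>c_1\epsilon$.

For (9), note that $\Psi$ is nondecreasing and of polynomial growth in its second argument, and that $\Psi(\delta,u)\le\Psi(\delta,\delta/\sqrt d)\le3d^2/\delta$. □

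Lemma 2 shows that the design is small and has uniformly low leverage.

**Lemma 2.** *After Step 2, $|S|\le n$. Moreover $\|\mathbf a_i\|_{V^{-1}}^2\le\alpha$ for $i\in S$, and $\|\mathbf x_j\|_{V^{-1}}^2\le\alpha$ for $j\in A$.*

*Proof.* The norm bounds follow from the construction, since $V$ only grows. Each addition multiplies $\det V$ by $1+\alpha$. After $k$ additions, therefore, $(1+\alpha)^k\le(1+k/u^2)^d$. At $k=\lceil n\rceil$ the left side is at least $e^{dL/2}$ and the right side is smaller. □

The arms close to their ceilings form a random subset of $S$. Lemma 3 shows that such a subset controls $\Phi$ in every direction at once.

**Lemma 3.** *Let $Z_i$, $i\in S$, be independent Bernoulli variables with mean $p$. With high probability, $\sum_iZ_i\le3pn$ and, for all $v\in\mathbb R^d$,*

$$\frac1p\sum_iZ_i(\mathbf a_i^\top v)^2\le2\|v\|_V^2, \tag{10}$$

$$\Phi(v)\le\frac{43}p\sum_iZ_i(\mathbf a_i^\top v)_+^2+\frac14\|v\|_V^2. \tag{11}$$

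*Proof.* Change coordinates so that $V=I$. Then $\|\mathbf a_i\|^2\le\alpha$ and $\sum_i\mathbf a_i\mathbf a_i^\top\preceq I$. The first two claims follow from Proposition 1(a) and (c), because $pn=dL^4$ and $p/\alpha=L^3$. For (11), we may assume $\|v\|=1$.

Fix $0<t\le\sqrt\alpha$ and start from $v'=0$. While some $i$ has $|\mathbf a_i^\top(v-v')|>t/4$, add $\pm\frac{t}{4\alpha}\mathbf a_i$ to $v'$, with the sign of that inner product. Each update lowers $\|v-v'\|^2$ by at least $t^2/(16\alpha)$, so there are at most $16\alpha/t^2$ updates. The final $v'$ therefore belongs to a fixed family of size at most

$$(2n+1)^{16\alpha/t^2}\le e^{16\alpha L/t^2}.$$

The set $\{i:\mathbf a_i^\top v'>3t/4\}$ contains $\{i:\mathbf a_i^\top v>t\}$ and is contained in $\{i:\mathbf a_i^\top v>t/2\}$. Apply Proposition 1(b) to this set for every member of the family, with $h=17\alpha L/t^2$. Except with probability $e^{-L}$, every unit $v$ satisfies

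$$\sum_i\mathbf 1\{\mathbf a_i^\top v>t\}\le\frac2p\Big(\sum_iZ_i\mathbf 1\{\mathbf a_i^\top v>t/2\}+\frac{17\alpha L}{t^2}\Big). \tag{12}$$

Use (12) at $t_k=2^{-k}\sqrt\alpha$ for $1\le k\le J$, where $J\le L$ is the least integer with $nt_J^2\le1/8$. For $y\le\sqrt\alpha$,

$$y_+^2\le t_J^2+4\sum_{k}t_k^2\mathbf 1\{y>t_k\},\qquad \sum_kt_k^2\mathbf 1\{y>t_k/2\}\le\tfrac{16}3y_+^2 .$$

Summing over $i$ gives

$$\Phi(v)\le\frac18+\frac{128}{3p}\sum_iZ_i(\mathbf a_i^\top v)_+^2+\frac{136J\alpha L}p .$$

The last term is at most $136/L\le1/8$. □

Lemma 4 combines these facts into a bound for both estimators.

**Lemma 4.** *With high probability, there is $\mu\in[0,\omega]$ such that after Step 3,*

$$|\hat\theta^\top\mathbf x_j+\mu-m_j|\le\delta\quad\text{for all }j\in A. \tag{13}$$

*If $\beta\le2$, then also, at the start of each stage $s$ of Algorithm 2,*

$$\|\tilde\theta-\theta^*\|_V\le Ks\sqrt n. \tag{14}$$

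*Proof.* First let $\beta>2$ and put $\mu=\mathbb E\xi_i\le\bar\epsilon$. Shifting the intercept gives $\theta^\circ$ with $\|\theta^\circ\|\le4$ and ${\theta^\circ}^\top\mathbf x_i=m_i-\mu$. The errors $\zeta_i=\bar r_i-{\theta^\circ}^\top\mathbf x_i$ are independent, centered and $C\bar\epsilon$-sub-Gaussian. Each coordinate of $V^{-1/2}\sum_iw_i\zeta_i\mathbf a_i$ is also $C\bar\epsilon$-sub-Gaussian, since $\sum_iw_i^2\mathbf a_i\mathbf a_i^\top\preceq V$. Thus, with high probability,

$$\|\hat\theta-\theta^\circ\|_V\le4u+C\bar\epsilon\sqrt{dL}.$$

By Lemma 2 and $\sqrt\alpha\le u/(\bar\epsilon L^{3/2})$, the error on $A$ is at most $Cu\sqrt d\le\delta$.

Now let $\beta\le2$ and $\mu=0$. By (2) and Lemma 1, $\mathbb P(\xi_i\le u)\ge p$. Independent thinning gives independent Bernoulli variables $Z_i$ of mean $p$ such that $Z_i=1$ implies $\xi_i\le u$. Apply Lemma 3 to them.

Since $V\preceq2nI$, (14) holds for $s=1$. Suppose it holds at stage $s$, and put

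$$e_i=\mathbf a_i^\top(\tilde\theta-\theta^*),\qquad g_i=\mathbf a_i^\top\theta^*-\ell_i .$$

After every pull we have

$$w_i\xi_i\le g_i\le w_i\xi_i+2\rho_i. \tag{15}$$

In particular $\theta^*\in F$. If $Z_i=1$, then at the stopping time (7) gives $g_i\le3s+2(|e_i|+g_i)/K$, and hence $g_i\le6s+4|e_i|/K$. By Lemma 3 and (14),

$$\frac1p\sum_iZ_ig_i^2\le216s^2n+\frac{64}{K^2}\|\tilde\theta-\theta^*\|_V^2\le280s^2n.$$

Every $\vartheta\in F$ has $(\mathbf a_i^\top(\theta^*-\vartheta))_+\le g_i$. So (11) gives

$$D(\theta')\le D(\theta^*)\le43\cdot280\,s^2n.$$

Let $v=\theta'-\theta^*$. Then $\Phi(v)+\Phi(-v)=\|v\|_V^2-u^2\|v\|^2\ge\|v\|_V^2-16u^2$. Using each of $\theta'$ and $\theta^*$ as the competitor of the other in (8), we obtain

$$\tfrac12\|v\|_V^2-16u^2\le D(\theta')+D(\theta^*)\le24080\,s^2n.$$

Therefore $\|v\|_V\le220s\sqrt n$. Rounding to $\Theta$ adds at most $u\sqrt{2n}$, so the new error is at most $222s\sqrt n\le K(s/2)\sqrt n$. This proves (14) by induction.

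The last stage has $s<2u$, so $\|\hat\theta-\theta^*\|_V\le Ku\sqrt n$. By Lemma 2, the error on $A$ is at most $Ku\sqrt{\alpha n}=K\delta/\sqrt L\le\delta$. □

### 5.2 Regret Bound

Write $r_P^*=\max_{i\in P}r_i$. Lemma 5 shows that deletion is safe and that the pool contains a good arm.

**Lemma 5.** *With high probability, $A\cup P$ always contains a best arm, and $r_P^*\ge r^*-3\delta$ after Step 4. Every $i\in A$ at the start of a phase satisfies $\Delta_i\le C(\delta+\epsilon)$. If $\beta\le2$, it satisfies $\Delta_i\le C\delta+\xi_i$.*

*Proof.* The race never drops the best pool arm. Hence $\mathrm{Race}(\eta)$ returns $|\hat r-r_P^*|\le\eta$ and $r_{\hat\imath}\ge r_P^*-2\eta$. By (13), a deleted arm has

$$r_j\le m_j\le\hat\theta^\top\mathbf x_j+\omega+\delta<\hat r-\delta\le r^*.$$

So no best arm is deleted.

Each shortlisted arm has $\xi_i\le\delta$ with probability at least $\kappa^{-1}(1+\bar\epsilon/\delta)^{-\beta}$. Except with probability $e^{-L}$, at least one does. By (13), this arm has $r_i\ge m_j-3\delta\ge r_j-3\delta$ for every $j$ left in $A$. Thus $r_P^*\ge r^*-3\delta$.

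An arm surviving Step 6 has $m_j\ge\hat r-\omega-3\delta\ge r^*-\omega-7\delta$. Together with Lemma 1, this gives the gap bounds for the next phase. In the first phase they follow from $\Delta_i\le3$. □

Lemma 6 bounds the regret of the parametric part.

**Lemma 6.** *With high probability, Steps 1 and 3 of a phase incur regret $\lesssim\Psi(\delta,\epsilon)$.*

*Proof.* By (9), it suffices to prove the bound with $\bar\epsilon$ in place of $\epsilon$. Step 1 makes $\lesssim d/\bar\epsilon^2$ pulls, each with gap at most $C(\delta+\bar\epsilon)$. Its regret is $\lesssim d\delta/u^2\lesssim d^2/\delta$. For $\beta>2$, Step 3 makes $\lesssim d/u^2$ such pulls, at cost $\lesssim d^2/\delta+d^2\bar\epsilon/\delta^2$.

Let $\beta\le2$ and consider stage $s$ of Algorithm 2. By (15),

$$\mathbf a_i^\top\tilde\theta-\ell_i=e_i+g_i\ge w_i\xi_i-|e_i|.$$

If $w_i\xi_i\ge2|e_i|$, rule (7) therefore stops after at most $CL/\max\{u,\xi_i\}^2$ pulls. In any case it stops after at most $1+Lw_i^2/s^2$ pulls. By Lemma 5, the stage costs $\lesssim\sum_{i\in S}(X_i+Y_i)$, where

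$$X_i=\frac{\delta+\xi_i}{\max\{u,\xi_i\}^2},\qquad Y_i=\frac{w_i^2(\delta+\xi_i)}{s^2}\,\mathbf 1\{w_i\xi_i<2|e_i|\}.$$

From (2) and Lemma 1,

$$\mathbb P(\xi_i\le y)\le C(y/\bar\epsilon)^q\quad\text{for }y\ge u\text{ and }q\in\{\beta,\beta'\}. \tag{16}$$

Define $\Gamma(y)=\delta y^{\beta-2}\bar\epsilon^{-\beta}+y^{\beta'-1}\bar\epsilon^{-\beta'}$, which is nonincreasing. Since $n\lesssim d(\bar\epsilon/u)^\beta$,

$$n\Gamma(u)\lesssim\frac{d\delta}{u^2}+\frac du\Big(\frac{\bar\epsilon}u\Big)^{\beta-\beta'}\lesssim\Psi(\delta,\bar\epsilon). \tag{17}$$

We have $X_i\le4\sum_y y^{-2}(\delta+y)\mathbf 1\{\xi_i\le y\}$, where $y$ ranges over $u,2u,4u,\dots$ up to $2$. Hence (16) gives $\mathbb EX_i\lesssim\Gamma(u)$. Also $X_i\le2\delta/u^2$. Proposition 1(a) gives $\sum_iX_i\lesssim n\Gamma(u)+\delta/u^2$.

For the $Y_i$, we must account for the dependence of $\tilde\theta$ on the biases. First fix a point $\tilde\theta\in\Theta$ satisfying (14), and put $h_i=2|e_i|+u$. Applying (16) at $y=h_i/w_i$ and using $w_i\le1$ gives

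$$\mathbb EY_i\le Cs^{-2}\big(\delta h_i^\beta\bar\epsilon^{-\beta}+h_i^{1+\beta'}\bar\epsilon^{-\beta'}\big).$$

By (14), $\sum_ih_i^2\le Cs^2n$. Hölder's inequality gives $\sum_ih_i^q\le Cs^qn$ for $0<q\le2$. Therefore $\sum_i\mathbb EY_i\le Cn\Gamma(s)\le Cn\Gamma(u)$.

Lemma 2 and (14) also give $|e_i|\le Ks\sqrt{dL}$, so $Y_i\le(\delta+2|e_i|)/s^2\le C\delta/u^2$. Apply Proposition 1(a) with $h=2dL$ and take a union bound over $\Theta$. For the actual $\tilde\theta$, we obtain

$$\sum_iY_i\lesssim n\Gamma(u)+d\delta/u^2.$$

Now use (17) and sum over the stages. □

Lemma 7 bounds the regret of the non-parametric part. Its main point is that few pool arms are nearly optimal, even though they were chosen adaptively.

**Lemma 7.** *With high probability, each call of $\mathrm{Race}(\eta)$ in phase $\delta$ incurs regret $\lesssim\Psi(\delta,\epsilon)+d^2/\eta$.*

*Proof.* By Lemmas 1 and 2, the pool size in this phase is at most a deterministic integer

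$$\nu\lesssim d+d(\epsilon/u)^\gamma+(\epsilon/\delta)^\beta .$$

We claim that for fixed $s>0$, with high probability,

$$|\{i\in P:\Delta_i\le s\}|\le C\big(L+\nu\min\{1,(s/\epsilon)^\beta\}\big). \tag{18}$$

This is trivial if $N\le\kappa L$ or $s\ge\epsilon$. Otherwise, put $q_i(y)=\min\{1,((m_i-y)_+/\epsilon)^\beta\}$. By (2),

$$\kappa^{-1}q_i(y)\le\mathbb P(r_i\ge y)\le\kappa q_i(y).$$

By continuity, there is a deterministic $y$ with $\sum_{i=1}^Nq_i(y)=\kappa L$. Then $\mathbb P(r^*<y)\le e^{-L}$, and

$$\mathbb P(r_i\ge y-s)\le2^\beta\kappa\big(q_i(y)+(s/\epsilon)^\beta\big).$$

List the arms in the order they are taken. The identity of each is determined by the biases and reward sequences of the earlier ones, and its own bias is still unobserved. For the first $\nu$ arms, the conditional probabilities of $r_i\ge y-s$ thus sum to at most $C(L+\nu(s/\epsilon)^\beta)$. When $r^*\ge y$, every arm with $\Delta_i\le s$ has $r_i\ge y-s$. So Proposition 1(a) proves (18).

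At every call, $\eta\le\delta$ and $r_P^*\ge r^*-3\eta$. This follows from Lemma 5, which gives $r_P^*=r^*$ when $A$ has been exhausted. Arm $i$ is dropped once $r_P^*-r_i>4\sqrt{L/k}$. It is therefore pulled at most $CL/\max\{\Delta_i,\eta\}^2$ times. Summing (18) over $s=\eta,2\eta,\dots$ up to $6$, the regret is

$$\lesssim\sum_{i\in P}\frac1{\max\{\Delta_i,\eta\}}\lesssim\frac1\eta+\nu\min\Big\{\frac1\eta,\ \frac{\eta^{\beta'-1}}{\epsilon^{\beta'}}\Big\}.$$

For the term $d$ in $\nu$, use the first entry of the minimum. For the other two terms, use the second. They contribute $\lesssim\Psi(\delta,\epsilon)$ if $\beta>1$, and $\lesssim du^{-\beta}\eta^{\beta-1}\lesssim d^2/\eta$ if $\beta\le1$. □

*Proof of Theorem 1.* Let $\delta_*$ solve $\Psi(\delta_*,\epsilon)=\delta_*T$. One term of (5) is at least $\delta_*T/3$, so $\delta_*T\le C\mathcal R(T)\le CT$.

Every phase has $\delta\ge c\delta_*$. For the first phase, this holds because $\delta_*\le C$. For a later phase, its predecessor did not commit, so (9) gives $\Psi(2\delta,\epsilon)<2\delta T$, and hence $2\delta>\delta_*$. Thus $\Psi(\delta,\epsilon)\le C\mathcal R(T)$ in every phase. Every race has $\eta\ge d/(2\sqrt T)$. By Lemmas 6 and 7, the regret before commitment is $\lesssim\mathcal R(T)$.

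If SPE commits in Step 5, then

$$T\Delta_{\hat\imath}\le5\delta T\le5\Psi(\delta,\bar\epsilon)\le C\mathcal R(T).$$

If it commits after exhausting $A$, then $T\Delta_{\hat\imath}\le d\sqrt T$. Identical distribution of the biases was used only for the estimator (6), which proves the last assertion. □

## 6 Lower Bound

We now prove Theorem 2, returning to the original features and dimension. We use three known results.

**Proposition 2.**

*(a) (Lattimore and Szepesvári 2020, Theorem 24.1) In the linear bandit with action set $[-1,1]^d$ and standard Gaussian noise, every policy has regret at least $e^{-2}d\sqrt T/8$ for some parameter in $\{\pm T^{-1/2}\}^d$.*

*(b) (Brascamp and Lieb 1976) Convolutions of log-concave functions are log-concave. If $\theta$ has density proportional to $e^{-\|\theta\|^2/(2u^2)}g(\theta)$ with $g$ log-concave, then $\mathrm{Var}(\theta^\top\mathbf x)\le u^2\|\mathbf x\|^2$.*

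*(c) (Russo and Zou 2016) Suppose $\theta^\top\mathbf x$ is centered and $u$-sub-Gaussian for each $\mathbf x$ in a finite set. Then any random element $\hat{\mathbf x}$ of this set satisfies $\mathbb E\,\theta^\top\hat{\mathbf x}\le u\sqrt{2I(\theta;\hat{\mathbf x})}$, where $I$ is mutual information.*

### 6.1 Settings

Give each vector of $\{\pm d^{-1/2}\}^d$ to $M$ arms. Let $b=\epsilon/2$, and let $\xi_i/\epsilon$ have the $\mathrm{Beta}(\beta,\beta)$ law. This satisfies (2) for some $\kappa_0(\beta)$, and it is uniform when $\beta=1$.

The smallest $\xi_i$ among $M$ copies tends to zero in expectation. Hence, uniformly over policies and $\theta^*$, we have $R(T)\ge R_1+R_2-o(1)$ as $M\to\infty$, where

$$R_1=\mathbb E\sum_t\Big(\max_i{\theta^*}^\top\mathbf x_i-{\theta^*}^\top\mathbf x_{i_t}\Big),\qquad R_2=\mathbb E\sum_t\xi_{i_t}.$$

Both are nonnegative, and it suffices to bound their sum independently of $M$.

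A learner in an exact linear bandit can simulate the biases itself. After rescaling, Proposition 2(a) therefore gives $R_1\ge cd\sqrt T$ for some $\theta^*$ of norm $d/\sqrt T\le1$. This settles $\beta\le1$.

For $\beta>1$, fix $0<\delta\le\epsilon/4$ and now put $u=\delta/\sqrt d$. Draw the coordinates of $\theta^*$ independently from $\mathcal N(0,u^2)$ conditioned on $[-u,u]$. We average over this prior, so we may assume that the policy is deterministic. All expected rewards lie in $\mathcal J=[-3\epsilon/4,3\epsilon/4]$. Let the observed rewards be $\pm1$ with mean $r_i$. Their noise is $1$-sub-Gaussian.

We give the agent extra information. Let $k_i$ and $z_i$ be the number and the sum of the rewards from arm $i$. As soon as

$$k_i+z_i^2\ge\epsilon^{-2},$$

we *reveal* $r_i$ exactly. Call a pull *hidden* if its arm was not revealed before it. Let $U$ be the expected number of hidden pulls.

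### 6.2 Results

Lemma 8 relates regret to the number of revealed arms.

**Lemma 8.** *We have $R_2\ge c\epsilon U$, and the expected number of revealed arms is at most $4\epsilon^2U$. Moreover,*

$$R_2\ge c\min\{\delta T,\ \epsilon^{\beta-1}/\delta^\beta\}. \tag{19}$$

*Proof.* Let $\Lambda_i(r)=\prod_y(1+ry)/2$ be the likelihood of the rewards $y$ seen from arm $i$. Up to and including the pull that triggers its reveal, $k_i\le2/\epsilon^2$ and $|z_i|\le2/\epsilon$. Hence

$$|(\ln\Lambda_i)'(r)|=\frac{|z_i-k_ir|}{1-r^2}\le\frac C\epsilon\qquad\text{for }r\in\mathcal J. \tag{20}$$

So $\Lambda_i$ varies by at most a constant factor on $\mathcal J$.

Let $f$ be the prior density of $\xi_i$. Given $\theta^*$ and any history before $r_i$ is revealed, $\xi_i$ has density proportional to $f(\xi)\Lambda_i(m_i-\xi)$. This is within constant factors of $f$. Each hidden pull therefore contributes at least $c\epsilon$ to $R_2$ in conditional expectation.

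A hidden pull with reward $y$ changes $k_i+z_i^2$ by $2+2z_iy$. Its conditional mean is at most $4$, because $|z_i|\le1/\epsilon$ and $|r_i|\le\epsilon$. Freeze this quantity when the arm is revealed. Its sum over arms then has expectation at most $4U$, and each revealed arm contributes at least $\epsilon^{-2}$. This bounds the number of reveals.

Each reveal has $\xi_i\le\delta$ with conditional probability at most $C(\delta/\epsilon)^\beta$. So the probability that this ever happens is at most $C(\delta/\epsilon)^\beta\epsilon^2U$. If this bound is at least $1/2$, then $R_2\ge c\epsilon U\ge c\epsilon^{\beta-1}/\delta^\beta$. Otherwise, with probability at least $1/2$, all revealed arms have $\xi_i>\delta$, and $R_2\ge\delta(T/2-U)$. Together with $R_2\ge c\delta U$, this gives $R_2\ge c\delta T$. □

Lemma 9 bounds what the agent learns about the parametric part.

**Lemma 9.** *Let $h_0=u/\epsilon$, and let $\mathcal F_T$ be the full history, including reveals. Then*

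$$I(\theta^*;\mathcal F_T)\le C\,U\epsilon^2h_0^\gamma\ln^2(e/h_0).$$

*Proof.* Both $f$ and $\Lambda_i\mathbf 1_{\mathcal J}$ are log-concave. In the posterior of $\theta^*$, a revealed arm contributes the factor $f(m_i-r_i)$. Any other arm contributes $\int_{\mathcal J}f(m_i-r)\Lambda_i(r)\,dr$. All these factors are log-concave in $\theta^*$. By Proposition 2(b), after every history,

$$\mathrm{Var}(m_i\mid\text{history})\le u^2. \tag{21}$$

We apply the chain rule to the successive observations. Pulls of revealed arms carry no information.

*A hidden pull.* Given the history and $m_i=m$, the mean reward is $\phi(m)=m-\mathbb E_m\xi_i$. Its derivative is

$$\phi'(m)=1-\mathrm{Cov}_m\big(\xi_i,(\ln\Lambda_i)'(m-\xi_i)\big),$$

so $|\phi'|\le C$ by (20). Also $|\phi|\le3/4$. Bounding the Bernoulli KL divergence by the $\chi^2$ divergence, the information is at most $C\,\mathrm{Var}(\phi(m_i))\le Cu^2$.

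*A reveal.* Given the history and $m_i=m$, the law $P_m$ of $r_i$ has density proportional to $f(m-r)\Lambda_i(r)$. This density is at most $C/\epsilon$. Let $\bar m$ be the posterior mean of $m_i$, and put $h=|m-\bar m|/\epsilon\le1/2$. Write $\mathrm H^2$ for the squared $L_2$ distance between square roots of densities. We claim that

$$\mathrm H^2(P_m,P_{\bar m})\le Ch^\gamma\ln(e/h). \tag{22}$$

First consider the Beta density and its translate by $h$. Points within $2h$ of an endpoint contribute at most $Ch^\beta$. At distance $x>2h$ from the nearest endpoint, the square roots differ by at most $Chx^{(\beta-3)/2}$. Squaring and integrating gives the right side of (22). Multiplying both densities by $\Lambda_i$ and normalizing costs only a constant factor, by (20) and the inequality

$$\Big\|\frac g{\|g\|}-\frac{g'}{\|g'\|}\Big\|\le\frac{2\|g-g'\|}{\|g\|}.$$

This proves (22).

Let $Q=(1-h_0^2)P_{\bar m}+h_0^2\,\mathrm{Unif}(\mathcal J)$. Then $dP_m/dQ\le C/h_0^2$. The elementary inequality $x\ln x-x+1\le C(1+(\ln x)_+)(\sqrt x-1)^2$ gives

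$$\mathrm{KL}(P_m\|Q)\le C\ln(e/h_0)\big(\mathrm H^2(P_m,P_{\bar m})+h_0^2\big).$$

The function $h^\gamma\ln(e/h)$ increases on $(0,1]$, so it is at most $(h^\gamma+h_0^\gamma)\ln(e/h_0)$. By (21) and $\gamma\le2$, $\mathbb Eh^\gamma\le h_0^\gamma$. The reveal therefore carries information at most

$$\mathbb E\,\mathrm{KL}(P_{m_i}\|Q)\le Ch_0^\gamma\ln^2(e/h_0).$$

Sum these bounds using Lemma 8 and $u^2\le\epsilon^2h_0^\gamma$. □

*Proof of Theorem 2.* Let $\beta>1$. Under the prior,

$$\mathbb E\max_i{\theta^*}^\top\mathbf x_i=\sqrt d\,\mathbb E|\theta_1^*|\ge2\delta/5.$$

Each ${\theta^*}^\top\mathbf x_i$ is centered and $u$-sub-Gaussian by Hoeffding's lemma. If $I(\theta^*;\mathcal F_T)\le d/50$, Proposition 2(c) gives $\mathbb E\,{\theta^*}^\top\mathbf x_{i_t}\le\delta/5$ for every $t$, and hence $R_1\ge\delta T/5$. Otherwise, Lemma 9 bounds $U$ from below, and $R_2\ge c\epsilon U$. In either case,

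$$R_1+R_2\ge c\min\Big\{\delta T,\ \frac{d^{1+\gamma/2}\epsilon^{\gamma-1}}{\delta^\gamma\ln^2(e/h_0)}\Big\}. \tag{23}$$

Let $W$ be either bracketed term of (4), with $q=\gamma$ for the first and $q=\beta$ for the second. In both cases,

$$W^{q+1}\le d^2T(\epsilon T)^{q-1}.$$

If $W>\epsilon T/4$, this implies $W\le Cd\sqrt T$. So we may assume $d\sqrt T\le W\le\epsilon T/4$, since otherwise the bound $cd\sqrt T$ suffices. Choose $\delta=W/T$, which gives $h_0\ge T^{-1/2}$. For the first term, (23) gives $R_1+R_2\ge cW/\ln^2(eT)$. For the second, (19) gives $R_2\ge cW$. Some $\theta^*$ attains at least the prior average. Taking the largest of the three terms of (4), and $M$ sufficiently large, proves the theorem. □

## 7 Conclusion

We have determined, up to logarithmic factors, the minimax regret of semi-parametric bandits with random bounded biases and arbitrarily many arms. The parametric part can reduce any number of candidates to a pool of size polynomial in $T$, and the cost is governed by the upper tail of the bias. Uniform biases of unknown size leave the rate $d\sqrt T$ unchanged.

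Our results are statistical, and we have not optimized constants or logarithmic factors. SPE needs $\beta$ and $\kappa$, and we do not know how to solve the min-max problem (8) in time polynomial in $d$. Adapting to the tail exponent and finding an efficient edge fit with the same guarantee remain open.

## References

Aouali, I.; Kveton, B.; and Katariya, S. 2023. Mixed-effect Thompson sampling. In *AISTATS*.

Audibert, J.-Y., and Catoni, O. 2011. Robust linear least squares regression. *Annals of Statistics* 39(5).

Bayati, M.; Hamidi, N.; Johari, R.; and Khosravi, K. 2020. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. In *NeurIPS*.

Berry, D. A.; Chen, R. W.; Zame, A.; Heath, D. C.; and Shepp, L. A. 1997. Bandit problems with infinitely many arms. *Annals of Statistics* 25(5).

Brascamp, H. J., and Lieb, E. H. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22(4).

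Carpentier, A., and Valko, M. 2015. Simple regret for infinitely many armed bandits. In *ICML*.

Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7.

Foster, D. J.; Gentile, C.; Mohri, M.; and Zimmert, J. 2020. Adapting to misspecification in contextual bandits. In *NeurIPS*.

Gajjar, A.; Tai, W. M.; Xu, X.; Hegde, C.; Li, Y.; and Musco, C. 2024. Agnostic active learning of single index models with linear sample complexity. In *COLT*.

Ghosh, A.; Chowdhury, S. R.; and Gopalan, A. 2017. Misspecified linear bandits. In *AAAI*.

He, J.; Zhou, D.; Zhang, T.; and Gu, Q. 2022. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In *NeurIPS*.

Ibragimov, I. A., and Has'minskii, R. Z. 1981. *Statistical Estimation: Asymptotic Theory*. Springer.

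Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*.

Liu, C.; Yin, M.; and Wang, Y.-X. 2023. No-regret linear bandits beyond realizability. In *UAI*.

Ou, M.; Li, N.; Yang, C.; Zhu, S.; and Jin, R. 2019. Semi-parametric sampling for stochastic bandits with many arms. In *AAAI*.

Pilliat, E. 2025. Adaptive algorithms for infinitely many-armed bandits: A unified framework. arXiv:2510.27319.

Russo, D., and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. In *AISTATS*.

Smith, R. L. 1994. Nonregular regression. *Biometrika* 81(1).

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4).

Wang, Y.; Audibert, J.-Y.; and Munos, R. 2008. Algorithms for infinitely many-armed bandits. In *NIPS*.

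Yi, Y., and Neykov, M. 2021. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.

Zhang, T. 2002. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research* 2.

Zhu, R., and Kveton, B. 2022. Robust contextual linear bandits. arXiv:2210.14483.
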